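# The Cost of Timing Privacy on Unknown Memory Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

The random delays that protect differentially private programs from timing attacks are calibrated to a known cost model, usually one time unit per instruction. We ask what protection costs when the cost model is unknown. In our model, a program runs on a hierarchy of fully associative LRU caches, initially empty, whose number, capacities and latency distributions it does not know. The adversary sees the output and the total runtime.

For programs with $n$ memory cells, constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, we show that the optimal overhead of an online (black-box) compiler, counted in steps, is $\Theta(\log n/\log\log n)$. This holds for executions of at least $n\cdot\mathrm{polylog}(n)$ steps when capacities grow geometrically, and for executions of at least $\mathrm{poly}(n)$ steps with arbitrary capacities. Hiding one number thus costs almost as much as hiding the whole access pattern with oblivious RAM, but strictly less. Neither bound uses a computational assumption, and the lower bound allows the compiler a perfect clock.

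When one record changes only a few of the addresses that a program accesses, and capacities grow geometrically, we achieve constant overhead. Making the runtime independent of the input still costs an online compiler $\Omega(\log n/\log\log n)$ for such programs.

## 1 Introduction

Differential privacy (DP) [DMNS06] limits what the observer of a computation can learn about any one record of its input. The guarantee is a statement that two distributions are close.

**Definition 1.1** (Differential Privacy [DMNS06, DKM+06]). Write $X\approx_{\varepsilon,\delta}X'$ if every event $S$ satisfies $\Pr[X\in S]\le e^\varepsilon\Pr[X'\in S]+\delta$, and likewise with $X$ and $X'$ exchanged. An algorithm $A$ is $(\varepsilon,\delta)$-*differentially private* if $A(x)\approx_{\varepsilon,\delta}A(x')$ whenever $x$ and $x'$ are adjacent datasets.

An analyst who submits a query also learns how long the answer took, and this has been enough to break DP systems [HPN11, AKM+15, JMRO22]. Ben Dov, David, Naor and Tzalik [BDNT23] and Ratliff and Vadhan [RV24] extended the definition to cover runtime. The method of Ratliff and Vadhan is to bound how far one record can move the runtime and then add a random delay of that scale. They carried it out on a RAM in which each instruction takes unit time, and left physical hardware as an open problem. Later theory [RV25] and applications [KPK+26] also prove timing privacy in unit-cost models.

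One of the first obstacles on physical hardware is the cache. Two executions with the same number of instructions can take very different times. Changing a single request can change the number of misses in a least-recently-used (LRU) cache of capacity $M$ by $M+1$ [RS15]. A delay would therefore have to be calibrated to the capacities and latencies of the caches, and the author of a library knows neither.

A defense that needs no such knowledge is oblivious RAM (ORAM) [GO96], which hides the whole sequence of addresses. For memory size $n$, overhead $O(\log n)$ is achievable from one-way functions [AKL+20]. Online simulations need overhead $\Omega(\log n)$ [LN18, HKKS19], even for a differentially private guarantee [PY19]. These lower bounds concern an adversary who sees every address, whereas a timing adversary sees one number. This leaves two questions.

1. What does timing privacy cost when the caches are unknown?
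2. Is it any cheaper than making the runtime independent of the input?

### 1.1 Our Results

We use the privacy definition of [RV24], which bounds what the runtime reveals beyond the output.

**Definition 1.2** (Output-Conditional Timing Privacy [RV24]). A program is $(\varepsilon,\delta)$-*OC-timing-private* on a given machine if the following holds. Take any two adjacent inputs, in any compatible execution environments, and any output $y$ that is possible on both. Then the two runtimes, each conditioned on the output being $y$, are $\approx_{\varepsilon,\delta}$.

If the output is also DP, then so is the pair of output and runtime [RV24].

Our *machines* are hierarchies of fully associative LRU caches with an arbitrary latency distribution at each level (Section 2.1). A machine is $\rho$-*separated* if consecutive capacities differ by a factor of at least $1+\rho$. As with cache-oblivious algorithms [FLPR99], one program must work on all machines.

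An $(n,T)$-*program* uses $n$ memory cells and has been padded to take exactly $T\ge n$ steps, so its runtime leaks nothing in the unit-cost model. An *online compiler* serves the program's memory requests one at a time, as an ORAM does, and preserves its output. It has *overhead* $t$ if it takes at most $tT$ steps in expectation.

**Theorem 1.3** (special case of Theorems 3.1 and 5.1). *Fix constants $\varepsilon,\rho\in(0,1]$ and $a>0$, and let $\delta=n^{-a}$. There is a constant $C$ such that, for $T\ge n\log^Cn$, the least overhead of an online compiler that makes every $(n,T)$-program $(\varepsilon,\delta)$-OC-timing-private on every $\rho$-separated machine is*
$$\Theta\left(\frac{\log n}{\log\log n}\right).$$
*For $T\ge n^C$, the same holds with "every machine" in place of "every $\rho$-separated machine."*

The lower bound needs only one cache, and the adversary learns only whether the program met a deadline. The compiler may use a clock. Given a clock and a trusted bound on latency, one could simply pad to the worst case, so the theorem measures the cost of having no such bound. If the compiler has no clock, the lower bound holds even when it knows that a hit takes time 1 and a miss takes time 2, and only the capacity is unknown.

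For the second question, call a program $\Delta$-*trace-stable* if changing one record changes at most $\Delta$ entries of its sequence of addresses (Definition 6.1). A noisy histogram is an example with $\Delta=1$.

**Theorem 1.4** (special case of Theorem 6.2 and Corollary 6.5). *Let $\varepsilon,\rho,\delta$ be as above and let $\Delta\le\mathrm{polylog}(n)$. For all $T\ge n$, an online compiler with overhead $O(1)$ makes every $\Delta$-trace-stable $(n,T)$-program $(\varepsilon,\delta)$-OC-timing-private on every $\rho$-separated machine. The overhead is $1+o(1)$ if $T/n\to\infty$.*

*In contrast, there is a $1$-trace-stable $(n,n)$-program for which an online compiler needs overhead $\Omega(\log n/\log\log n)$ to make the runtime distribution independent of the input on every machine with one cache.*

Ratliff and Vadhan argued that constant-time execution asks for more than privacy requires. Theorem 1.4 turns this argument into an asymptotic separation.

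Both bounds in Theorem 1.3 come from one phenomenon. Suppose a program cycles through a buffer of length about $M$. A compiler with overhead $t$ must then make $\Omega(T)$ accesses that miss at capacity $M$ and hit at capacity $O(tM)$. There are about $\log n/\log t$ disjoint ranges of this form, and privacy forces the compiler to pay for each. Conversely, by inserting dummy accesses at a random rate, a compiler can spread the accesses of any program over $\Theta(\log t)$ scales of capacity. It can then pad every scale to a common target for a total of $O(T\log n/\log t)$ steps.

The encoding argument in Lemma 3.2 adapts the information transfer method of Pătraşcu and Demaine [PD06], as applied to ORAM in [LN18, HKKS19]. We add control over the capacities at which the transferred accesses miss, and an argument that extracts a lower bound from the runtime alone. Padding toward a fixed access distribution appears in encrypted storage [GKL+20, AKM26]. Dummy accesses serve as DP noise in [MG18], and estimating miss curves by sampling is a standard systems technique [WPGA15].

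### 1.2 Future Work

For general programs, our upper bound has an additive term of $n\cdot\mathrm{polylog}(n)$, so the optimal overhead for $T$ very close to $n$ remains open. Our compilers give approximate privacy, and we do not determine the cost of $\delta=0$. The lower bound concerns online compilers. It does not rule out a faster hand-written program for a particular task, and for ORAM such extensions are known to meet barriers from circuit complexity [BN16].

Our model isolates one feature of physical hardware. It omits other replacement policies, prefetching, operand-dependent instruction times, and caches shared with other processes. Overhead counts steps, and a dummy step may be slower than a typical step of the original program. Extending the results in any of these directions would be valuable.

## 2 Preliminaries

### 2.1 Models of Computation

**Programs.** We use a Word RAM with $w$-bit words and addresses, a constant number of registers, and an instruction that samples a uniform integer from a given range. In each *step* the program *probes* one cell: it reads the cell, performs a constant number of register instructions, and writes the cell. A step that needs no memory probes the previous cell again. Any fixed program can be written as a single loop of this form with a branch-free body, so we treat the time of a step as depending only on the memory system.

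An $(n,T)$-*program* keeps its input and workspace in cells $1,\dots,n$ and always takes $T\ge n$ steps. The parameters $n$ and $T$ are public. An execution environment is the initial content of memory. Throughout, $n$ is sufficiently large and $w\ge\log_2n$. In the upper bounds, we assume that the compiler's addresses and counters fit in a word.

**Definition 2.1** (Depth and Miss Curve). The *trace* of an execution is the sequence of cells it probes. Suppose step $s$ probes a cell that was last probed at step $u$. The *depth* of step $s$ is the number of distinct cells probed in steps $u+1,\dots,s$. The first probe of a cell has depth $\infty$. The *miss curve* of a trace $\sigma$ is
$$m_\sigma(M)=\#\{\text{steps of depth greater than }M\},\qquad M=0,1,2,\dots$$

Depth is also called stack distance. In an initially empty LRU cache holding $M$ cells, a step hits exactly when its depth is at most $M$ [MGST70].

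**Definition 2.2** (Machines). A *machine* with $h$ caches has integer capacities $M_1<\dots<M_h$, with $M_1\ge1$, and distributions $\mathcal L_0,\dots,\mathcal L_h$ on $\mathbb R_{\ge0}$. Put $M_0=0$ and $M_{h+1}=\infty$. A step is at *level* $i$ if its depth lies in $(M_i,M_{i+1}]$, and its duration is then an independent sample from $\mathcal L_i$. The runtime is the sum of the durations. The machine is $\rho$-*separated* if $M_{i+1}\ge(1+\rho)M_i$ for all $i$.

A machine with one cache is $\rho$-separated for every $\rho$. On the *unit machine*, every step takes time 1.

**Definition 2.3** (Online Compilers). An *online compiler* runs a program $P$ and intercepts its probes. For each probe, it receives an address, must return the content that $P$ would have found there, and then receives the new content. It may take steps of its own at any point. It knows $n$, $T$ and the privacy parameters, but not the machine or the coins of $P$. It has *overhead* $t\ge1$ on $P$ if, on every input, it takes at most $tT$ steps in expectation on the unit machine.

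A compiler *has a clock* if it may read the elapsed time between steps. Steps cannot be interrupted, and waiting is done by taking steps. Our constructions use no clock and a constant number of registers. They perform the probes of $P$ unchanged, with further steps in between.

### 2.2 Datasets and Privacy Measures

Two datasets are *adjacent* if they have the same size and differ in one record. We use three standard properties of $\approx_{\varepsilon,\delta}$. It is preserved by randomized post-processing, so in particular $\mathbb E f(X)\le e^\varepsilon\,\mathbb E f(X')+\delta$ for $f$ with values in $[0,1]$. It is preserved by mixtures. Its parameters add over independent coordinates.

We also need bounded noise that can be sampled exactly in a fixed number of steps. A rescaled binomial mechanism [DKM+06] suffices.

**Lemma 2.4.** *For an integer $s\ge1$ and $\varepsilon,\delta\in(0,1]$, put $B=\lceil64\varepsilon^{-2}\ln(2/\delta)\rceil$. Let $\mathrm{Noise}(s,\varepsilon,\delta)$ be the distribution of $Z=sY+V$, where $Y\sim\mathrm{Bin}(B,1/2)$ and $V$ is independent and uniform on $\{0,\dots,s-1\}$. Then $0\le Z<s(B+1)$, and $Z\approx_{\varepsilon,\delta}Z+z$ for every integer $z$ with $|z|\le s$.*

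The proof is in Appendix A.

## 3 A Lower Bound for Timing-Private Compilers

In this section the compiler may have a clock, $\sqrt n$ registers, free access to a random tape, and unlimited computation in each step.

**Theorem 3.1.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and all $T\ge n$, some $(n,T)$-program $P$ with constant output has the following property. If an online compiler with overhead $t$ makes $P$ $(\varepsilon,\delta)$-OC-timing-private on every machine with one cache, then*
$$t\ \ge\ \frac{c}{1+\varepsilon}\cdot\min\left\{\frac{\log n}{\log\log n},\ \log\frac1\delta\right\}.$$
*If the compiler has no clock, it suffices that privacy holds on the one-cache machines where a hit takes time 1 and a miss takes time 2.*

We may assume that $t$ is an integer and $t\le\log_2n$. Put
$$K=2560\,t,\qquad\tau=4tT.$$

### 3.1 Cyclic Executions

Reserve a table of $\lfloor n/4\rfloor$ cells, disjoint from the dataset. Call an execution $\ell$-*cyclic* if its odd steps read predetermined cells of the dataset and leave them unchanged, while its $i$-th even step probes table cell $i\bmod\ell$ and writes a fresh uniform word there.

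**Lemma 3.2.** *Let $M\ge\sqrt n$ be an integer with $\ell=20M\le n/4$. Run the compiler on an $\ell$-cyclic execution on the unit machine. Let $L$ be its number of steps and $m$ its miss curve. With probability at least $1-1/n$,*
$$L>\tau\qquad\text{or}\qquad m(M)-m(KM)\ge T/320.$$

*Proof.* Divide the requests of the program into $\lfloor T/(4\ell)\rfloor\ge T/(8\ell)$ *rounds* of $4\ell$ requests, ignoring any remainder. Assign each step of the compiler to the latest request received. The first half of a round writes $\ell$ uniform words, and the compiler must return all of them in the second half.

Call a cell *recent* if it is among the $M$ most recently probed cells at the midpoint of the round. A *transfer step* is the first probe in the second half to a cell that was probed in the first half and is not recent. Its depth exceeds $M$, because $M$ other cells have been probed since its cell was. Its depth is at most the number of steps in the round.

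Call a round *long* if it has more than $KM$ steps. Call it *bad* if it is not long and has fewer than $M$ transfer steps.

We claim that each round is bad with probability at most $2^{-12wM}$. Fix the coins of the compiler, with fresh coins indexed by request and step number. Fix all words written by the program except the $\ell$ words of the first half of this round. Since the compiler is online, its state at the start of the round is now fixed. If the round is bad, we encode the $\ell$ words by three items:

- the registers at the midpoint, using at most $wM$ bits;
- the number of steps in the first half, using at most $wM$ bits;
- the addresses and midpoint contents of the recent cells and of the cells probed by transfer steps.

The third item is a list of at most $2M$ pairs, so it has at most $(2^{2w}+1)^{2M}\le2^{6wM}$ possible values.

To decode, take the memory at the start of the round, overwrite the listed cells, restore the registers and the clock, and simulate the second half. When the simulation first probes a cell, that cell either was untouched in the first half or is on the list. In both cases it holds its true midpoint content. By induction the simulation is exact, and its answers reveal the $\ell$ words. Thus at most $2^{8wM}$ of the $2^{20wM}$ choices of words make the round bad, which proves the claim.

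By Markov's inequality, fewer than a quarter of the rounds are bad, except with probability $4\cdot2^{-12wM}\le1/n$. If $L\le\tau$, at most $\tau/(KM)=T/(32\ell)$ rounds are long, which is at most a quarter of them. At least $T/(16\ell)$ rounds remain, and each has at least $M$ steps with depth in $(M,KM]$. The total is at least $TM/(16\ell)=T/320$. ∎

### 3.2 From Miss Curves to Runtimes

Lemma 3.2 compares two capacities on one input, and privacy compares two inputs at one capacity. We alternate the two comparisons.

*Proof of Theorem 3.1.* In each odd step, $P$ reads the first record and interprets it as an integer $\ell\in[1,n/4]$. Its even steps are those of an $\ell$-cyclic execution, and it outputs 0. Since the output is constant, OC-timing privacy applies to the unconditioned runtime.

Let $A_j=\lceil\sqrt n\rceil K^j$, and let $J$ be the largest index with $20A_J\le n/4$. Then $J=\Omega(\log n/\log\log n)$. For $0\le j\le J$, let $x_j$ be a dataset with first record $20A_j$ and all other records fixed. These datasets are pairwise adjacent. Let $L_j$ and $m_j$ be the number of steps and the miss curve of the compiled program on $x_j$, on the unit machine. Put
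$$q=\exp\bigl(-320(1+\varepsilon)/T\bigr).$$

Consider the following machine with one cache of capacity $M$. A hit takes time 1. A miss takes time 1 with probability $q$, and otherwise *stalls* for time $\tau+1$. Until the first stall, an execution on this machine is identical to one on the unit machine, including all clock readings. The probability of finishing by time $\tau$ on $x_j$ is therefore
$$f_j(M)=\mathbb E\left[\mathbf 1\{L_j\le\tau\}\,q^{m_j(M)}\right].$$

For $j<J$, Lemma 3.2 gives
$$f_j(A_j)\le e^{-1-\varepsilon}f_j(A_{j+1})+1/n.\tag{1}$$
Privacy on the machine with capacity $A_{j+1}$ gives
$$f_j(A_{j+1})\le e^\varepsilon f_{j+1}(A_{j+1})+\delta.\tag{2}$$
Hence $f_j(A_j)\le e^{-1}f_{j+1}(A_{j+1})+\delta+1/n$. Iterating,
$$f_0(A_0)\le e^{-J}+2\delta+2/n.$$
On the other hand, $\Pr[L_0\le\tau]\ge3/4$ and $m_0(A_0)\le L_0$, so
$$f_0(A_0)\ge\tfrac34q^\tau=\tfrac34e^{-1280(1+\varepsilon)t}.$$
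It follows that $1280(1+\varepsilon)t\ge\min\{J,\ln(1/\delta),\ln n\}-2$. Since $t\ge1$, this proves the bound.

Now suppose there is no clock, so that the trace does not depend on the machine. When hits take time 1 and misses take time 2, the runtime is $L_j+m_j(M)$. Redefine $f_j(M)=\mathbb E[q^{L_j+m_j(M)}]$. Inequality (2) holds by post-processing. Inequality (1) holds with an extra term $q^\tau$ for the event $L_j>\tau$. Jensen's inequality gives $f_0(A_0)\ge q^{2tT}=q^{\tau/2}$, so
$$q^{\tau/2}\le e^{-J}+2\delta+2/n+2q^\tau.$$
Since $q^{\tau/2}\le e^{-640}$, the last term is at most half of the left side. The bound follows as before. ∎

## 4 Delay Programs for Unknown Machines

Idling cannot hide a miss whose cost is unknown. We instead execute a random number of steps at many different depths, so that every level of the machine receives noise in its own units of time.

**Definition 4.1** (Close Traces). For an integer $E\ge1$, traces $\sigma$ and $\sigma'$ are $(U,E)$-*close* if each probes exactly $U$ distinct cells and $|m_\sigma(M)-m_{\sigma'}(M)|\le E$ for all $M\ge0$.

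Let $\rho,\varepsilon,\delta\in(0,1]$. Define a grid by $\gamma_1=1$ and $\gamma_{i+1}=\min\{U,\lceil(1+\rho)\gamma_i\rceil\}$, ending at $\gamma_\kappa=U$. Then $\kappa=O(\rho^{-1}\log U)$ and $\sum_i\gamma_i=O(U/\rho)$. Put
$$\Lambda(U,\rho,\varepsilon,\delta)=\lceil\kappa^3\varepsilon^{-2}\ln(2\kappa/\delta)\rceil.$$

> **Program 1: $\mathrm{Delay}(U,E,\rho,\varepsilon,\delta)$**
>
> For $i=1,\dots,\kappa$:
> 1. Sample $Z_i\sim\mathrm{Noise}(2E,\varepsilon/\kappa,\delta/\kappa)$, using a fixed number of steps of depth 1.
> 2. Take $\gamma_i$ cells that have never been probed, and probe them cyclically for $\gamma_i+Z_i$ steps.

**Lemma 4.2.** *Program 1 takes $O(U/\rho+E\Lambda)$ steps. If $\sigma$ and $\sigma'$ are $(U,E)$-close and each is followed by Program 1, then the total runtimes are $\approx_{\varepsilon,\delta}$ on every $\rho$-separated machine. If $\rho\le1/U$, this holds on every machine.*

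*Proof.* The step bound follows from Lemma 2.4. Iteration $i$ contributes $Z_i$ steps of depth $\gamma_i$, together with fixed numbers of steps of depths 1 and $\infty$. The runtime is a randomized function of the number of steps at each level, so it suffices to compare these counts.

All finite depths in $\sigma$ and $\sigma'$ are at most $U$, and each trace has exactly $U$ steps of depth $\infty$. The two traces therefore have equal counts at every level $j$ with $M_j\ge U$.

Consider a level with $M_j<U$. Its count is $m(M_j)-m(M_{j+1})$, where $m(\infty)=0$, so it differs by at most $2E$ between the traces. Under either hypothesis, $M_{j+1}\ge(1+\rho)M_j$. This implies that the level contains a grid point. If $M_j=0$, take $\gamma_1$. Otherwise let $\gamma_i$ be the last grid point at most $M_j$, and note that
$$M_j<\gamma_{i+1}\le\lceil(1+\rho)M_j\rceil\le M_{j+1}.$$

In particular, there are at most $\kappa$ such levels. Choose one grid point in each, and condition on the noise at all other grid points. Each count that can differ now has its own independent noise term. Lemma 2.4 and composition complete the proof. ∎

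## 5 An Optimal Timing-Private Compiler

**Theorem 5.1.** *For all $\rho,\varepsilon,\delta\in(0,1]$, there is an online compiler that makes every $(n,T)$-program $(\varepsilon,\delta)$-OC-timing-private on every $\rho$-separated machine. It always takes at most*
$$O\left(T\cdot\frac{\log n}{\log\log n}\right)+n\cdot\mathrm{poly}\left(\log n,\frac1\rho,\frac1\varepsilon,\log\frac2\delta\right)$$
*steps. The guarantee holds for all pairs of inputs, adjacent or not. With $\rho=n^{-2}$, it holds on every machine.*

By Lemma 4.2, it is enough to bring the miss curves of all executions close together. We first make the depths of the steps spread out, then estimate the miss curve from a sample, and finally pad it to a fixed target. The estimation has a data-dependent trace of its own. Sampling keeps that trace short enough for the delay to hide it.

### 5.1 The Construction

Put
$$r=\left\lceil\tfrac12\log_2\log_2n\right\rceil,\qquad R=2^r,\qquad D=4Rn.$$
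The compiler uses the $n$ cells of $P$, a *ring* of $2D$ cells, and $O(D)$ scratch cells. Let $U=O(n\sqrt{\log n})$ be the total, so $U\le n^2$.

A *rate* is a random number $\lambda=2^i(1+v/D)$, where $i\in\{0,\dots,r-1\}$ and $v\in\{0,\dots,D-1\}$ are independent and uniform. Thus $1\le\lambda<R$, and $\log\lambda$ is roughly uniform.

Let $\Lambda=\Lambda(U,\rho,\varepsilon,\delta/2)$ and $\eta=1/\Lambda$. Partition $\{1,\dots,D\}$ into intervals $B_1,\dots,B_b$, called *buckets*, with left endpoints
$$d_1=1,\qquad d_{j+1}=d_j+\max\{1,\lfloor\eta d_j\rfloor\}.$$
Since $d_{j+1}\ge(1+\eta/2)d_j$, we have $b=O(\Lambda\log D)$. Put $\omega_j=|B_j|/d_j$. Every $d\in B_j$ satisfies $d_j\le d<2d_j$, so
$$\sum_{d\in B_j}\frac1d\le\omega_j,\qquad\sum_j\omega_j\le2(1+\ln D),\qquad\omega_j\le\eta\ \text{ if }|B_j|>1.\tag{3}$$
The remaining parameters are
$$\xi=\frac\eta b,\qquad k=\left\lceil\frac{\ln(16b/\delta)}{\xi^2}\right\rceil,\qquad N=k\left\lceil\frac T{kn}\right\rceil,\qquad W=2nN,\qquad c_j=\left\lceil\left(\frac{13\omega_j}r+\xi\right)W\right\rceil.$$

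Extend $P$ to $nN$ steps by probes that leave cell 1 unchanged. Divide these steps into $N$ *epochs* of $n$ steps, and divide the epochs into $k$ equal consecutive groups. One epoch in each group, chosen uniformly and independently, is *audited*.

> **Program 2: The general compiler**
>
> **Input:** The memory requests of an $(n,T)$-program $P$.
> **Output:** The output of $P$.
>
> 1. Probe all $U$ cells in a fixed order, clearing the scratch cells.
> 2. For each epoch, sample a fresh rate $\lambda$ and perform $3n$ *main steps*: a scan of cells $1,\dots,n$, the next $n$ steps of $P$, and a second scan. After main step $s$, perform $\lfloor\lambda s\rfloor-\lfloor\lambda(s-1)\rfloor$ *filler steps*, each probing the next cell of the ring.
> 3. In an audited epoch, also log the addresses of $P$ in scratch space. Immediately after that epoch, perform the audit described below.
> 4. After the last epoch, for each $j$, compute the estimate $\hat X_j$ described below and set $p_j=\max\{0,c_j-\hat X_j\}$. Probe $d_j$ ring cells cyclically for $d_j+p_j$ steps.
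> 5. Run $\mathrm{Delay}(U,E,\rho,\varepsilon,\delta/2)$, with $E$ as in Lemma 5.5.

The *ideal trace* is the trace that lines 1 and 2 would produce alone. The last $2n$ main steps of each epoch are *sensitive*, so there are $W$ sensitive steps.

Because of the first scan, a sensitive step $s$ probes a cell that was last probed by a main step $u$ of the same epoch. An epoch has fewer than $3Rn$ filler steps, and they probe distinct cells. The depth of $s$ in the ideal trace is therefore
$$a+\lfloor\lambda(s-1)\rfloor-\lfloor\lambda(u-1)\rfloor\ \le\ D,\tag{4}$$
where $a$ is the number of distinct cells in main steps $u+1,\dots,s$.

An audit computes (4) for each sensitive step of its epoch and increments a counter for that depth. The values $u$ and $a$ can all be computed from the log in $O(n\log n)$ steps and $O(n)$ cells, using a tree that counts the most recent occurrences of the cells [BK75]. All audits reuse the same space. The estimate $\hat X_j$ is $N/k$ times the sum of the counters for depths in $B_j$.

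### 5.2 Spreading the Depths

Fix the trace of $P$. In this subsection and the next, "the coins" are the rates and the choices of audited epochs.

**Lemma 5.2.** *In the ideal trace, the depth of every step that is not sensitive is determined by the coins, independently of the trace of $P$.*

*Proof.* The coins determine the positions of all steps and the addresses of all steps other than those of $P$. The steps of line 1 have depth $\infty$. A step in the first scan of an epoch probes a cell last probed in the preceding scan or in line 1, and no step of $P$ lies between the two probes.

Now consider a filler step. If the previous probe of its cell was also a filler step, then $8Rn-1$ filler steps lie between them, and hence so does a whole epoch. If the previous probe was in line 1, then either no step of $P$ lies between them, or the first scan of the first epoch does. In every case the interval contains no step of $P$ or contains all of cells $1,\dots,n$. The set of cells probed in it is therefore independent of $P$. ∎

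The next lemma is the source of the factor $\log\log n$.

**Lemma 5.3.** *For each sensitive step and each $d\in\{1,\dots,D\}$, the probability that the step has depth $d$ in the ideal trace is at most $13/(rd)$.*

*Proof.* Use the notation of (4), and let $g=s-u$. The numbers $g$ and $a$ do not depend on $\lambda$, and $1\le a\le g$. If the depth is $d$, then $|\lambda g-(d-a)|<1$, and so $d<a+\lambda g+1\le3\lambda g$. The rates that give depth $d$ thus lie in an interval of length $2/g$, and all exceed $d/(3g)$.

The gap from a possible rate $\lambda$ to the next one exceeds $\lambda/(2D)$, which here exceeds $d/(6gD)$. So at most $1+12D/d\le13D/d$ rates give depth $d$. Each has probability $1/(rD)$. ∎

Let $X_j$ be the number of sensitive steps whose depth in the ideal trace lies in $B_j$, and let $\mu_j=\mathbb EX_j$. Lemma 5.3 and (3) give
$$\mu_j\le13\omega_jW/r.\tag{5}$$
Call the coins *good* for the trace of $P$ if $|X_j-\mu_j|\le\xi W$ and $|\hat X_j-\mu_j|\le\xi W$ for all $j$.

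**Lemma 5.4.** *The coins are good with probability at least $1-\delta/4$.*

*Proof.* By (4), the contribution of an epoch to $X_j$ depends only on its own rate. Hence $X_j$ is a sum of $N\ge k$ independent terms in $[0,W/N]$. Likewise, $\hat X_j$ is a sum of $k$ independent terms in $[0,W/k]$, one for each group, and its mean is $\mu_j$. By Hoeffding's inequality, each of the $2b$ conditions fails with probability at most $2e^{-2\xi^2k}\le\delta/(8b)$. ∎

### 5.3 Privacy and Overhead

**Lemma 5.5.** *There is an integer $E=O(\eta W+(k+b)n\log n)$, depending only on the parameters, with the following property. If the same coins are good for two traces of $P$, then the corresponding traces of lines 1–4 are $(U,E)$-close.*

*Proof.* Both traces probe exactly $U$ cells because of line 1. Define
$$\Phi(M)=\#\{\text{non-sensitive steps of the ideal trace with depth}>M\}+\sum_{j:\,d_j>M}c_j.$$
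By Lemma 5.2, $\Phi$ is the same for both traces. We show that each miss curve is near $\Phi$.

Call the last $p_j$ steps of the $j$-th cycle in line 4 *padding steps*. They have depth exactly $d_j$. Let $I(M)$ count the steps of depth greater than $M$ among the ideal trace and the padding steps.

*Comparing $I$ with $\Phi$.* By goodness and (5), $\hat X_j\le c_j$. Thus $p_j=c_j-\hat X_j$ and $|X_j+p_j-c_j|\le2\xi W$. The buckets with $d_j>M$ therefore contribute a total error of at most $2b\xi W=2\eta W$. At most one other bucket contains depths greater than $M$. That bucket has more than one element, so (3) and (5) give $X_j\le14\eta W$. Its padding steps have depth at most $M$. Hence $|I(M)-\Phi(M)|\le16\eta W$.

*Comparing the true miss curve with $I$.* Three kinds of steps account for the difference.

- Line 3 inserts $O(kn\log n)$ steps.
- Line 4 has $O(bD)$ steps other than padding steps.
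- A step of the ideal trace can change depth only if an inserted step lies between it and the previous ideal probe of its cell. Such a step belongs to an audited epoch, or is the first ideal probe of its cell after an audited epoch. There are $O(k(Rn+U))$ of these.

The total is $O((k+b)n\log n)$, and the triangle inequality finishes the proof. ∎

*Proof of Theorem 5.1.* Fix any two traces of $P$ and use the same coins for both. By Lemma 5.4, the coins are good for both except with probability $\delta/2$. For good coins, Lemmas 5.5 and 4.2 show that the runtimes are $\approx_{\varepsilon,\delta/2}$. Averaging over the coins, they are $\approx_{\varepsilon,\delta}$. This holds on every $\rho$-separated machine, and on every machine when $\rho=n^{-2}\le1/U$.

The compiled runtime depends on the execution of $P$ only through its trace, and the compiler's randomness is independent of that execution. Conditioned on any output, the runtime is therefore a mixture of the distributions just compared. This proves OC-timing privacy for every pair of inputs and environments.

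Lines 1–3 take $O(U+WR+kn\log n)$ steps. By (3), line 4 takes at most
$$O(bD)+\sum_jc_j=O\bigl(bD+W\log D/r\bigr)$$
steps. Since $\eta\Lambda=1$, line 5 takes $O(U/\rho+W+\Lambda(k+b)n\log n)$ steps. We have $W\le2T+2kn$ and $R+\log D/r=O(\log n/\log\log n)$. Finally, $\Lambda$, $b$ and $k$ are polynomial in $\log n$, $1/\rho$, $1/\varepsilon$ and $\log(2/\delta)$. ∎

## 6 Trace-Stable Programs

In the program of Theorem 3.1, one record controls a constant fraction of the addresses. Many statistical computations are much less sensitive. The following definition is the analogue, for addresses, of the output-conditional timing stability of [RV24]. It does not refer to a machine.

**Definition 6.1** (Trace Stability). For an integer $\Delta\ge1$, an $(n,T)$-program is $\Delta$-*trace-stable* if the following holds for all adjacent inputs, compatible environments, and outputs $y$ possible on both. The two traces, conditioned on output $y$, can be coupled so that they always differ in at most $\Delta$ positions.

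For example, a histogram program reads each record, increments the counter that the record names, and then adds noise to all counters using a sampler with a fixed trace. This program is 1-trace-stable.

### 6.1 A Compiler with Constant Overhead

**Theorem 6.2.** *For all $\Delta\ge1$ and $\rho,\varepsilon,\delta\in(0,1]$, there is an online compiler that makes every $\Delta$-trace-stable $(n,T)$-program $(\varepsilon,\delta)$-OC-timing-private on every $\rho$-separated machine. It always takes at most*
$$T+O(n/\rho)+T^{2/3}\cdot\mathrm{poly}\left(\Delta,\log T,\frac1\rho,\frac1\varepsilon,\log\frac2\delta\right)$$
*steps.*

Appending Program 1 directly would be too expensive, since one changed address can shift the depths of $\Omega(n)$ other steps. We first add random decoy probes that can cancel almost all of these shifts.

Here the *main steps* are a scan of cells $1,\dots,n$ followed by the $T$ steps of $P$. Divide them into $Q=\lceil T^{1/3}\rceil$ consecutive *batches* of length at most $\beta=\lceil2T/Q\rceil$. A *type* is a set of one or two batches. Let $\mathcal N=\mathrm{Noise}(8\Delta,\varepsilon/(16\Delta),\delta/(32\Delta))$, and let $H$ be its largest value. For each type $\theta$, reserve $H$ *decoy* cells and one counter cell. Let $U=n+O(Q^2H)$ be the total number of cells.

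> **Program 3: The compiler for trace-stable programs**
>
> **Input:** The memory requests of a $\Delta$-trace-stable $(n,T)$-program $P$.
> **Output:** The output of $P$.
>
> 1. Probe every decoy. For each type $\theta$, sample an independent $Z_\theta\sim\mathcal N$ and store it in the counter of $\theta$.
> 2. Perform the main steps. At the end of each batch, for each type $\theta$ containing that batch, read the counter of $\theta$ and probe its first $Z_\theta$ decoys.
> 3. Run $\mathrm{Delay}(U,E,\rho,\varepsilon/2,\delta/2)$, with $E$ as in Lemma 6.4.

For a set $A$ of positions of main steps, let $\chi_A(u,s)$ be 1 if $A$ meets $(u,s]$, and 0 otherwise. For a sequence $\sigma$ of main steps, let $a_\sigma(u,s)$ be the number of distinct cells at positions in $(u,s]$.

**Lemma 6.3.** *If $\sigma$ and $\sigma'$ differ in at most $\Delta$ positions, all after the scan, then $a_\sigma-a_{\sigma'}$ is a sum of at most $8\Delta$ functions $\pm\chi_A$ with $|A|\in\{1,2\}$. These sets $A$ together contain at most $5\Delta$ positions, including all positions where $\sigma$ and $\sigma'$ differ.*

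*Proof.* The function $a_\sigma$ is the sum over cells of $\chi_S$, where $S$ is the set of positions at which the cell is probed. Suppose a position $p$ is added to $S$, with predecessor $p^-$ and successor $p^+$ in $S$. The predecessor exists because of the scan. Then
$$\chi_{S\cup\{p\}}-\chi_S=\chi_{\{p^-,p\}}+\chi_{\{p,p^+\}}-\chi_{\{p\}}-\chi_{\{p^-,p^+\}},$$
where $p^+$ is omitted if it does not exist. Indeed, an interval that avoids $p$ contains at most one of $p^-$ and $p^+$, and both sides vanish on it. On an interval containing $p$, both sides equal $1-\chi_{\{p^-,p^+\}}$.

Changing one address removes a position from one set and adds it to another. This contributes eight terms involving at most five positions. Make the changes one at a time. ∎

**Lemma 6.4.** *There is an integer $E=O(\Delta\beta+Q^2H)$, depending only on the parameters, such that the following holds for all $\sigma,\sigma'$ as in Lemma 6.3. There is an integer vector $z$ with $\|z\|_1\le8\Delta$ such that, whenever $\zeta$ and $\zeta+z$ are possible values of $Z=(Z_\theta)_\theta$, the traces of lines 1–2 on $(\sigma,\zeta)$ and $(\sigma',\zeta+z)$ are $(U,E)$-close.*

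*Proof.* Both traces probe all $U$ cells. Mark every batch containing a position from Lemma 6.3. At most $5\Delta$ batches are marked. Each term $\pm\chi_A$ has a type $\theta(A)$, the set of batches that meet $A$. Let $z_\theta$ be the sum of the signs of the terms of type $\theta$.

Call a main step *exceptional* if it lies in a marked batch, or if the previous probe of its cell does so in $\sigma$ or in $\sigma'$. There are at most $15\Delta\beta$ exceptional steps. There are $O(Q^2H)$ steps that are not main steps. It suffices to show that every other main step $s$ has the same depth in both traces.

If $s$ belongs to the scan, both depths are $\infty$. Otherwise, its previous probe is at the same position $u$ in both sequences, because the sequences agree outside marked batches. Let $\mathcal I$ be the set of batches whose decoy probes fall between $u$ and $s$. The depth of $s$ on $(\sigma,\zeta)$ is
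$$a_\sigma(u,s)+\sum_{\theta:\,\theta\cap\mathcal I\ne\emptyset}(1+\zeta_\theta).$$
Neither $u$ nor $s$ is in a marked batch. A position in a marked batch therefore lies in $(u,s]$ exactly when that batch belongs to $\mathcal I$. So $\chi_A(u,s)=1$ exactly when $\theta(A)$ meets $\mathcal I$, and
$$a_\sigma(u,s)-a_{\sigma'}(u,s)=\sum_{\theta:\,\theta\cap\mathcal I\ne\emptyset}z_\theta.$$
The two depths are equal. ∎

*Proof of Theorem 6.2.* By trace stability and closure under mixtures, it suffices to compare fixed $\sigma,\sigma'$ as in Lemma 6.3. Take $z$ from Lemma 6.4. It has at most $8\Delta$ nonzero entries, each of magnitude at most $8\Delta$, so $Z\approx_{\varepsilon/2,\delta/4}Z+z$.

Fix a set of runtimes. Let $f(\zeta)$ and $f'(\zeta)$ be its probabilities on $\sigma$ and $\sigma'$, given $Z=\zeta$. Set $f'=1$ outside the support of $Z$. By Lemmas 6.4 and 4.2, $f(\zeta)\le e^{\varepsilon/2}f'(\zeta+z)+\delta/2$ throughout the support. Therefore
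$$\mathbb Ef(Z)\le e^{\varepsilon/2}\left(e^{\varepsilon/2}\,\mathbb Ef'(Z)+\delta/4\right)+\delta/2\le e^\varepsilon\,\mathbb Ef'(Z)+\delta.$$
The reverse inequality follows by symmetry.

The number of steps is $T+n+O(Q^2H+U/\rho+E\Lambda)$, where $\Lambda=\Lambda(U,\rho,\varepsilon/2,\delta/2)$. Both $Q^2$ and $\beta$ are $O(T^{2/3})$, which gives the stated bound. ∎

### 6.2 A Separation from Constant-Time Execution

**Corollary 6.5.** *For all sufficiently large $n$, there is a $1$-trace-stable $(n,n)$-program with constant output such that any online compiler making it $(0,n^{-2})$-OC-timing-private on every machine with one cache has overhead $\Omega(\log n/\log\log n)$.*

*Proof.* The dataset has $\lceil n/2\rceil$ records, each an index into the table of Section 3.1. Step $2i-1$ reads record $i$, and step $2i$ writes a fresh uniform word to the table cell that it names. The program outputs 0. Changing one record changes at most one address.

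By a hybrid argument, the compiled runtimes on any two datasets are $\approx_{0,1/n}$. On the dataset whose $i$-th record is $i\bmod\ell$, the execution is $\ell$-cyclic. The proof of Theorem 3.1 used only that the executions on $x_0,\dots,x_J$ are cyclic with the stated lengths and that consecutive runtimes are close. It therefore applies with $\varepsilon=0$ and $\delta=1/n$. ∎

A runtime distribution that is independent of the input satisfies this privacy condition. Together with Theorem 6.2, the corollary proves Theorem 1.4.

## Appendix A: The Noise Distribution

*Proof of Lemma 2.4.* By Hoeffding's inequality, $|Y-B/2|\le\varepsilon B/8$ except with probability $2e^{-\varepsilon^2B/32}\le\delta$. For $y$ in this range, using $2/B\le\varepsilon/4$,
$$\frac{\Pr[Y=y]}{\Pr[Y=y-1]}=\frac{B-y+1}{y}\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\le e^\varepsilon.$$
By symmetry, the same bound holds with $y+1$ in place of $y-1$. Thus $Y\approx_{\varepsilon,\delta}Y\pm1$.

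Both $Z$ and $Z+z$ have a uniform residue modulo $s$. Conditioned on a given residue, their quotients are distributed as $Y$ and $Y+c$, where $c\in\{-1,0,1\}$ is determined by the residue and $z$. Taking the mixture over residues gives $Z\approx_{\varepsilon,\delta}Z+z$. The range of $Z$ is immediate from its definition. ∎
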